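# FIRST-ORDER CONDITIONS FOR LOCAL SOLVABILITY OF INCLUSIONS: A FINITENESS PRINCIPLE AND AN UNDECIDABILITY THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multifunction is semiregular if the associated inclusion is solvable, with a linear estimate, for all right-hand sides near the reference value. We ask when this property survives every $C^1$ perturbation whose value and derivative vanish at the reference point. Consider a closed multifunction between Banach spaces which is metrically regular, with a common modulus, off $N$ Lipschitz branches. We show that semiregularity survives if and only if any $N$ nearby right-hand sides, together with the reference value, can be solved in a uniformly Lipschitzian way. For definable multifunctions the hypothesis is equivalent to a limiting form of Gfrerer's condition for metric subregularity. For the sum of a $C^1$ mapping and a polyhedral multifunction we obtain, for almost every Jacobian, a necessary and sufficient condition on the contingent derivative. Without the hypothesis the question is algorithmically undecidable, even for piecewise linear mappings of $\mathbb R^7$ into itself with an isolated zero.

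**Key words.** Semiregularity, metric subregularity, open mapping theorems, generalized equations, undecidability

**AMS subject classifications.** 49J53, 90C31, 90C33, 03D35

**1. Introduction.** Let $X$ and $Y$ be Banach spaces and let $G:X\rightrightarrows Y$ have closed graph. We study the inclusion

$$y\in G(x) \tag{1.1}$$

near a point $(\bar x,\bar y)\in\operatorname{gph}G$. Typical instances are constraint systems, $G(x)=g(x)-C$, and variational inequalities, $G(x)=f(x)+\mathcal N_C(x)$, where $\mathcal N_C$ is the normal cone to a convex set $C$.

Recall that $G$ is *metrically regular* near $(\bar x,\bar y)$ with modulus $\kappa$ if

$$\mathrm d(x,G^{-1}(y))\le\kappa\,\mathrm d(y,G(x))$$

for all $(x,y)$ close to $(\bar x,\bar y)$. Fixing $y=\bar y$ gives *metric subregularity*, an error bound which does not ensure that (1.1) is solvable for $y\ne\bar y$. Solvability is obtained by fixing $x=\bar x$ instead.

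DEFINITION 1.1. *$G$ is* semiregular *at $(\bar x,\bar y)$ if there is some $c>0$ with*

$$\mathrm d(\bar x,G^{-1}(y))\le c\|y-\bar y\|$$

*for all $y$ near $\bar y$. It is* stably semiregular *at $(\bar x,\bar y)$ if $G+h$ is semiregular there for every $C^1$ mapping $h:X\to Y$ with $h(\bar x)=0$ and $Dh(\bar x)=0$.*

The term semiregularity comes from [16]. The property is also known as hemiregularity [1] and as Lipschitz lower semicontinuity of $G^{-1}$ [15]. A first-order condition cannot distinguish $G$ from $G+h$, so every first-order sufficient condition for semiregularity implies stable semiregularity. To find the weakest such condition one has to characterize the latter property.

For subregularity this problem was solved by Gfrerer [8]. If $Y$ has a Fréchet smooth renorm, all the multifunctions $G+h$ are subregular exactly when his critical limit set $\operatorname{Cr}G(\bar x,\bar y)$ does not contain $(0,0)$. For semiregularity there are two main sources of sufficient conditions. One is the iteration behind the theorems of Lyusternik, Graves and Robinson [4], [19]. The other is degree and fixed point theory, see e.g. [12]. Further criteria can be found in [3], [22], [23]. We know of no counterpart of Gfrerer's theorem. The following example shows that neither metric regularity nor a nonzero degree is necessary, and that semiregularity itself is not sufficient.

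*Example* 1.2. Identify $\mathbb R^2$ with $\mathbb C$ and put $G_\omega(re^{i\theta})=re^{i\omega|\theta|}$ for $|\theta|\le\pi$, where $\omega\ge2$. This mapping is semiregular at $(0,0)$ and has degree zero. It folds along the real axis, so it is not metrically regular.

If $\omega>2$, every unit vector has a preimage at which $G_\omega$ is a local diffeomorphism. Homogeneity, compactness and the inverse function theorem then give stable semiregularity.

If $\omega=2$, let $h(a+ib)=ia^3$. For $x=a+ib\neq0$ the imaginary part of $(G_2+h)(x)$ is $a(2|b|/|x|+a^2)$. It vanishes only for $a=0$, where the real part is $-|b|$. Hence $G_2+h$ attains no positive real value.

In the case $\omega=2$, two right-hand sides just above and below the positive real axis have solutions which are far apart. This suggests testing several right-hand sides at once. Given a finite set $F\subset Y$, we call $\sigma:F\to X$ an *$L$-selection* if it is $L$-Lipschitz and $\sigma(y)\in G^{-1}(y)$ for all $y\in F$.

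DEFINITION 1.3. *$G$ is* $k$-point semiregular *at $(\bar x,\bar y)$ if there are $L\ge1$ and a neighborhood $V$ of $\bar y$ such that for all $y_1,\dots,y_k\in V$ there is an $L$-selection $\sigma$ on $\{\bar y,y_1,\dots,y_k\}$ with $\sigma(\bar y)=\bar x$.*

For $k=1$ this is semiregularity. The definition involves no perturbation of $G$.

In section 2 we assume that $G$ is metrically regular, with a common modulus, off the graphs of $N$ Lipschitz mappings from $Y$ to $X$. We prove that stable semiregularity is then equivalent to $N$-point semiregularity, and that $N$ cannot be lowered. In section 3 we show that for definable, in particular semialgebraic, multifunctions this assumption is a limiting form of Gfrerer's condition. Under this condition stable semiregularity is decidable for semialgebraic data, and for polyhedral data it reduces to a finite recursion on the contingent derivative.

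We do not give such a criterion for all closed multifunctions, and section 4 shows that no algorithmically verifiable one exists. Stable semiregularity is undecidable for piecewise linear mappings of $\mathbb R^7$ into itself with an isolated zero. For small *continuous* perturbations, the persistence of such a zero is decided by the degree. Accordingly, the undecidability theorem of Franek and Krčál [7] for continuous perturbations needs more unknowns than equations. Our obstruction is a knot, which small Lipschitz perturbations cannot untie.

Several ideas are borrowed. Lemma 2.4 adapts the summation of perturbations over separated scales in [8], including the use of finitely many linear functionals in place of smooth bump functions. Testing Lipschitz selections on finite sets is the subject of [6], which treats convex-valued mappings. Iterated tangent cones appear in [9], and undecidable problems about knot groups in [11], [18].

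We write $\mathcal B_X$ for the closed unit ball and put $\mathrm d(x,\emptyset)=\infty$. The space $X\times Y$ carries the sum norm. By $R_r$ we denote the radial retraction of a normed space onto its ball of radius $r$, which is $2$-Lipschitz. The *contingent derivative* $CG(x,y)$ is the multifunction whose graph is the contingent cone to $\operatorname{gph}G$ at $(x,y)$. In the proofs we take $(\bar x,\bar y)=(0,0)$.

**2. A finiteness principle for stable semiregularity.** We use the following hypothesis.

ASSUMPTION 1. *There are $\kappa\ge1$, $\rho>0$, $N\ge1$ and $\kappa$-Lipschitz mappings $\ell_1,\dots,\ell_N:Y\to X$ with $\ell_i(\bar y)=\bar x$, such that $G$ is metrically regular with modulus $\kappa$ near every $(x,y)\in\operatorname{gph}G$ satisfying*

$$\|(x,y)-(\bar x,\bar y)\|<\rho,\qquad x\notin\{\ell_1(y),\dots,\ell_N(y)\}.$$

We call the $\ell_i$ *branches*. The point $\ell_i(y)$ need not solve (1.1). For example, it may be the candidate belonging to one choice of active constraints. The requirement $\ell_i(\bar y)=\bar x$ is harmless, because after decreasing $\rho$ any other branch can be replaced by the constant $\bar x$.

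THEOREM 2.1. *Under Assumption 1 the following statements are equivalent:*

1. *$G$ is stably semiregular at $(\bar x,\bar y)$.*
2. *There are $\epsilon,c>0$ such that for every $\epsilon$-Lipschitz mapping $\varphi:X\to Y$ with $\|\varphi(\bar x)-\bar y\|\le\epsilon$ the inclusion $\varphi(x)\in G(x)$ has a solution with $\|x-\bar x\|\le c\|\varphi(\bar x)-\bar y\|$.*
3. *$G$ is $N$-point semiregular at $(\bar x,\bar y)$.*
4. *$G$ is $k$-point semiregular at $(\bar x,\bar y)$ for every $k$.*

The proof rests on three lemmas.

LEMMA 2.2. *Let Assumption 1 hold, let $\varphi:X\to Y$ be $\frac1{4\kappa}$-Lipschitz, and let $y_i$ be the fixed point of the contraction $\varphi\circ\ell_i$. Suppose that $z=(x,y)\in\operatorname{gph}G$ and $\delta:=\|y-\varphi(x)\|$ satisfy $\|z\|+7\kappa\delta<\rho$. Then within distance $10\kappa\delta$ of $z$ there is either a point of $\operatorname{gph}G\cap\operatorname{gph}\varphi$ or one of the points $(\ell_i(y_i),y_i)$.*

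*Proof.* We may assume $\delta>0$. Put $\psi(x,y)=\|y-\varphi(x)\|$. Ekeland's principle gives $z'=(x',y')\in\operatorname{gph}G$ with $\|z'-z\|\le7\kappa\delta$, $\psi(z')\le\delta$ and

$$\psi(z')\le\psi(z'')+\frac{\|z''-z'\|}{7\kappa},\qquad\forall z''\in\operatorname{gph}G. \tag{2.1}$$

If $\psi(z')=0$ we are done, so let $\psi(z')>0$.

Suppose that $x'\neq\ell_i(y')$ for all $i$. Move $y'$ by a small distance $t$ towards $\varphi(x')$ and call the result $y''$. Metric regularity yields $x''\in G^{-1}(y'')$ with $\|x''-x'\|\le2\kappa t$. Then $z''=(x'',y'')$ satisfies $\psi(z'')\le\psi(z')-t/2$ and $\|z''-z'\|\le3\kappa t$, contradicting (2.1).

Hence $x'=\ell_i(y')$ for some $i$, and $\|y'-y_i\|\le\delta+\frac14\|y'-y_i\|$. The distance from $z'$ to $(\ell_i(y_i),y_i)$ is therefore at most $\frac43(\kappa+1)\delta\le3\kappa\delta$. □

For a constant mapping $\varphi\equiv y'$ the lemma reads as follows. If $(x,y)\in\operatorname{gph}G$ and $\|(x,y)\|+7\kappa\|y'-y\|<\rho$, then

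$$\exists\,x'\in G^{-1}(y')\cup\{\ell_1(y'),\dots,\ell_N(y')\}:\quad\|x'-x\|\le10\kappa\|y'-y\|. \tag{2.2}$$

We also use a minimal spanning tree of a set $F\subset Y$ with $2\le|F|\le k$. By minimality, every edge on the tree path from $y$ to $y'$ has length at most $\|y-y'\|$. This has two consequences. A mapping on $F$ which is $L$-Lipschitz along each edge is $kL$-Lipschitz. Moreover, deleting a longest edge splits $F$ into nonempty sets $F_1,F_2$ with

$$\|y-y'\|\ge\frac{\operatorname{diam}F}{k},\qquad\forall y\in F_1,\ y'\in F_2. \tag{2.3}$$

Call a mapping on $X$ *cylindrical* if it is constant on the cosets of a closed subspace of finite codimension.

LEMMA 2.3. *Let Assumption 1 hold. For all $k\ge1$ and $\epsilon>0$ there are $L\ge1$ and $\rho'>0$ with the following property. Let $F\subset\rho'\mathcal B_Y$ with $1\le|F|\le k$, let $s=\operatorname{diam}F$, $K\subset\frac\rho2\mathcal B_X$ and $\eta>0$. Then at least one of the following holds:*

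(a) *There is an $L$-selection $\sigma$ on $F$ with $\mathrm d(\sigma(y),K)\le Ls+\eta$ for all $y\in F$.*

(b) *There is a cylindrical $\epsilon$-Lipschitz mapping $\varphi:X\to\operatorname{conv}F$ with $\inf_{x\in K}\mathrm d(\varphi(x),G(x))>0$.*

*Proof.* We use induction on $k$. For $k=1$ take $L=1$, $\rho'=\rho/4$ and $F=\{y\}$. If (b) fails, there are $(x_n,y_n)\in\operatorname{gph}G$ with $x_n\in K$ and $y_n\to y$. By (2.2) there are points $x_n'\in G^{-1}(y)\cup\{\ell_1(y),\dots,\ell_N(y)\}$ with $\|x_n'-x_n\|\to0$. Either infinitely many $x_n'$ belong to $G^{-1}(y)$, or a subsequence of $(x_n)$ converges to some $\ell_i(y)$. In the latter case $\ell_i(y)\in G^{-1}(y)$ because the graph is closed. In both cases (a) holds.

Now let $k\ge2$ and let $L_1,\rho_1'$ be the constants for $(k-1,\epsilon/2)$. Put

$$M=10\kappa(k+2)+\frac2\epsilon,\qquad L=2k(6^NM+L_1+1),\qquad\rho'=\min\Big\{\rho_1',\frac{\rho}{10M}\Big\}.$$

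We may assume $|F|=k$, so that $s>0$. Fix $y_0\in F$ and let $K_0$ be the set of all $x\in K$ for which $G(x)$ meets $y_0+2s\mathcal B_Y$. Every $\varphi$ with values in $\operatorname{conv}F$ satisfies

$$\mathrm d(\varphi(x),G(x))\ge s,\qquad\forall x\in K\setminus K_0. \tag{2.4}$$

*Case 1: some $x\in K_0$ satisfies $\|x-\ell_i(y_0)\|>Ms$ for all $i$.* Choose $y\in G(x)$ with $\|y-y_0\|\le2s$. Apply (2.2) to pass from $y$ to $y_0$, and then along the edges of a minimal spanning tree of $F$. The choice of $\rho'$ ensures the smallness required in (2.2).

Each point produced lies within $10\kappa(k+1)s$ of $x$. On the other hand, every $\ell_i(y')$ with $y'\in F$ is farther than $(M-\kappa)s$ from $x$. So no step ends on a branch, and each step ends in $\operatorname{gph}G$. We obtain a $10\kappa k$-selection as in (a).

*Case 2: the balls of radius $Ms$ around the points $\ell_i(y_0)$ cover $K_0$.* Start with these centers and the radius $R=Ms$. As long as two centers are at most $5R$ apart, delete one of them and replace $R$ by $6R$. We end with $Ms\le R\le6^NMs$ and centers $c_j$, more than $5R$ apart, such that the sets $K_j=K_0\cap(c_j+R\mathcal B_X)$ cover $K_0$.

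Split $F$ as in (2.3). Apply the induction hypothesis with $\eta=s$ to $(F_1,K_j)$ and to $(F_2,K_j)$. Suppose that for some $j$ both applications give (a). All values of the two selections then lie within $(L_1+1)s$ of $K_j$, so their mutual distances are at most $2R+2(L_1+1)s$. By (2.3) the union of the two selections satisfies (a) for $(F,K)$.

Otherwise we have, for every $j$, a cylindrical $\frac\epsilon2$-Lipschitz mapping $\varphi_j:X\to\operatorname{conv}F$ with $\inf_{K_j}\mathrm d(\varphi_j(x),G(x))>0$. For $i\ne j$ choose a functional $x^*_{ij}$ of norm one with $\langle x_{ij}^*,c_i-c_j\rangle=\|c_i-c_j\|$. Let $q(x)=\max_{i\ne j}|\langle x_{ij}^*,x\rangle|$, with $q=0$ if there is only one center. Define

$$\chi_j(x)=\min\Big\{1,\max\Big\{0,\,2-\frac{q(x-c_j)}R\Big\}\Big\},\qquad\varphi=y_0+\sum_j\chi_j\,(\varphi_j-y_0).$$

The functions $\chi_j$ are $\frac1R$-Lipschitz and have disjoint closed supports, and $\chi_j=1$ on $K_j$. Hence $\varphi$ is cylindrical, takes values in $\operatorname{conv}F$, and equals $\varphi_j$ on $K_j$. Its Lipschitz constant is locally, and so globally, at most $\epsilon/2+s/R\le\epsilon$. Together with (2.4) this gives (b). □

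The third lemma does not need Assumption 1.

LEMMA 2.4. *Suppose that for every $\epsilon>0$ there are arbitrarily small $r>0$ admitting a cylindrical $\epsilon$-Lipschitz mapping $\varphi:X\to\epsilon r\mathcal B_Y$ with*

$$\inf_{\|x\|\le r}\mathrm d(\varphi(x),G(x))>0. \tag{2.5}$$

*Then $G$ is not stably semiregular at $(0,0)$.*

*Proof.* Such a mapping factors as $\varphi=\psi\circ P$, where $P$ is the quotient map onto a finite dimensional normed space and $\psi$ is $\epsilon$-Lipschitz. Replace $\psi(u)$ by $\psi(u-R_\eta(u))$ and convolve with a smooth probability density supported in the ball of radius $\eta/2$. This changes $\varphi$ by at most $2\epsilon\eta$, so (2.5) persists for small $\eta$. The new mapping is smooth, $3\epsilon$-Lipschitz and constant near $0$, and it still takes values in $\epsilon r\mathcal B_Y$.

Choose such mappings $\varphi_j$ and radii $r_j\downarrow0$ recursively for $\epsilon=2^{-j}$, $j\ge1$, and let $\eta_j$ be the infimum in (2.5). We take $r_{j+1}<\eta_j$ so small that $\varphi_1,\dots,\varphi_j$ are constant on $r_{j+1}\mathcal B_X$. The series

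$$h(x)=-\sum_{j=1}^\infty(\varphi_j(x)-\varphi_j(0))$$

and the series of its derivatives converge uniformly. Thus $h$ is $C^1$ with $h(0)=0$ and $Dh(0)=0$. For $\|x\|\le r_j$ we have

$$\|\varphi_j(0)-h(x)-\varphi_j(x)\|\le\sum_{i>j}2^{1-i}r_i\le r_{j+1}<\eta_j,$$

and therefore $\varphi_j(0)\notin G(x)+h(x)$. Since $\|\varphi_j(0)\|\le2^{-j}r_j$, the multifunction $G+h$ is not semiregular. □

*Proof of Theorem* 2.1. The implication 4 ⇒ 3 is trivial.

3 ⇒ 2. Let $L$ be the constant of $N$-point semiregularity and let $\epsilon\le1/(11\kappa L)$. Given $\varphi$ as in statement 2, put $a=\|\varphi(0)\|$. The fixed points $y_i$ of $\varphi\circ\ell_i$ satisfy $\|y_i\|\le2a$. For small $\epsilon$ there is an $L$-selection $\sigma$ on $\{0,y_1,\dots,y_N\}$ with $\sigma(0)=0$. Put

$$x_i=\sigma(y_i),\qquad e_i=\|x_i-\ell_i(y_i)\|.$$

Then $\|x_i\|\le2La$ and $e_i\le2(L+\kappa)a$. Choose $i$ with $e_i$ minimal. If $e_i=0$, then $\varphi(x_i)=y_i\in G(x_i)$ and we are done.

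Let $e_i>0$. We have $\|y_i-\varphi(x_i)\|\le\epsilon e_i$, and for small $\epsilon$ Lemma 2.2 applies at $(x_i,y_i)$. If it produced a point $(\ell_j(y_j),y_j)$, we would get

$$e_j\le\|x_j-x_i\|+\|x_i-\ell_j(y_j)\|\le L\big(\|y_j-y_i\|+\|x_i-\ell_j(y_j)\|\big)\le10\kappa L\epsilon\,e_i<e_i,$$

contrary to the choice of $i$. So it produces a solution $x$ of $\varphi(x)\in G(x)$, and $\|x\|\le\|x_i\|+e_i\le(4L+2\kappa)a$.

2 ⇒ 1. A mapping $h$ as in Definition 1.1 is $\frac\epsilon2$-Lipschitz on some ball $r\mathcal B_X$. For small $y$, apply statement 2 to $\varphi=y-h\circ R_r$. The solution satisfies $\|x\|\le c\|y\|\le r$, hence $y\in G(x)+h(x)$. This implication does not use Assumption 1.

1 ⇒ 4. Suppose that $k$ is the least integer for which $k$-point semiregularity fails. Let $L_0$ be a constant of $(k-1)$-point semiregularity, with $L_0=1$ if $k=1$. Fix $\epsilon>0$, take $L$ from Lemma 2.3, and put

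$$L^*=(k+1)(\epsilon^{-1}+L+L_0+1).$$

There are sets $F\ni0$ with at most $k+1$ points and arbitrarily small diameter $s>0$ which carry no $L^*$-selection vanishing at $0$. Split such a set into parts $F_1\ni0$ and $F_2$ at distance at least $s/(k+1)$. For small $s$ the set $F_1$ carries an $L_0$-selection vanishing at $0$.

Apply Lemma 2.3 to $F_2$ with $\eta=s$ and $K=r\mathcal B_X$, where $r=s/\epsilon$. Alternative (a) would give an $L$-selection on $F_2$ with values of norm at most $(\epsilon^{-1}+L+1)s$. Joined with the selection on $F_1$, this would be an $L^*$-selection on $F$ vanishing at $0$. Hence (b) holds, and the resulting $\varphi$ takes values in $s\mathcal B_Y=\epsilon r\mathcal B_Y$. By Lemma 2.4, $G$ is not stably semiregular. □

*Remark* 2.5. If $X$ is finite dimensional, statements 1 and 2 are equivalent without Assumption 1. Indeed, suppose that 2 fails and let $\epsilon>0$. There is an $\epsilon$-Lipschitz $\varphi$, with $r=\|\varphi(0)\|/\epsilon>0$ arbitrarily small, for which $\varphi(x)\in G(x)$ has no solution in $r\mathcal B_X$. Compactness gives (2.5), and Lemma 2.4 applies to the mappings $\varphi\circ R_r$, with $2\epsilon$ in place of $\epsilon$.

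*Example* 2.6. The number $N$ in Theorem 2.1 is optimal. Let $N\geq2$ and let $S_1,\dots,S_N\subset\mathbb R^2$ be disjoint nonempty open sectors with apex $0$. Define $G:\mathbb R\rightrightarrows\mathbb R\times\mathbb R^2$ by

$$G^{-1}(t,v)=\{\,jt\mid 1\le j\le N,\ v\notin S_j\}.$$

The graph is closed and lies on the branches $\ell_j(t,v)=jt$. Any $N-1$ vectors $v$ miss some $S_j$, and then $\ell_j$ provides a selection. So $G$ is $(N-1)$-point semiregular at the origin.

Now take unit vectors $v_j\in S_j$ and $t,\delta>0$. Every selection on the $N$ points $(t,\delta tv_j)$ has two values at least $t$ apart, while these points are at most $2\delta t$ apart. Thus $G$ is not $N$-point semiregular.

The mapping $G_\omega$ of Example 1.2 with $\omega>2$ has no continuous local right inverse, since its degree is zero. So a stably semiregular mapping need not have a Lipschitz selection of solutions on a whole neighborhood. If its graph lies on finitely many branches, however, it always has a randomized one.

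COROLLARY 2.7. *Suppose that near $(\bar x,\bar y)$ the whole graph of $G$ lies on Lipschitz branches $\ell_1,\dots,\ell_N$ with $\ell_i(\bar y)=\bar x$. Then $G$ is stably semiregular at $(\bar x,\bar y)$ if and only if, for $y$ near $\bar y$, there are probability measures $\mu_y$ on $G^{-1}(y)\cap\{\ell_1(y),\dots,\ell_N(y)\}$ such that $y\mapsto\mu_y$ is Lipschitz for the Kantorovich distance.*

*Proof.* We use the theorem of Fefferman and Shvartsman [6]. It concerns a multifunction from a metric space to a Banach space whose values are nonempty compact convex sets of dimension at most $N$. If its restrictions to sets of at most $2^{N+1}$ points have uniformly Lipschitz selections, then it has a Lipschitz selection.

The Kantorovich distance is induced by the norm of the dual of the space of Lipschitz functions vanishing at $\bar x$. The admissible measures for $y$ form a simplex of dimension less than $N$ in this dual space. If $G$ is stably semiregular, statement 4 of Theorem 2.1 supplies the required selections, in the form of Dirac measures.

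Conversely, let $y\mapsto\mu_y$ be $L$-Lipschitz. Note that $\mu_{\bar y}$ is concentrated at $\bar x$. Glue optimal couplings along the edges of a minimal spanning tree of $\{\bar y,y_1,\dots,y_k\}$. This gives a random selection for which the sum of the difference quotients over all edges has expectation at most $kL$. Some realization is therefore $kL$-Lipschitz along every edge, and statement 4 follows. □

**3. First-order characterizations for definable and polyhedral multifunctions.** We first express Assumption 1 by a condition at the reference point. A functional $z^*$ is an *$\epsilon$-normal* to $\operatorname{gph}G$ at a point $z$ of the graph if

$$\langle z^*,z'-z\rangle\le\epsilon\|z'-z\|+o(\|z'-z\|),\qquad z'\in\operatorname{gph}G.$$

Following [8], we write $(v,x^*)\in\operatorname{Cr}G(z)$ if there are $t_n\downarrow0$, $\epsilon_n\downarrow0$, unit vectors $u_n\in X$, $y_n^*\in Y^*$, and $(v_n,x_n^*)\to(v,x^*)$ such that $(-x_n^*,y_n^*)$ is an $\epsilon_n$-normal to the graph at $z+t_n(u_n,v_n)\in\operatorname{gph}G$.

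DEFINITION 3.1. *The set $\operatorname{Cr}^\sharp G(\bar x,\bar y)$ consists of all norm limits of elements of $\operatorname{Cr}G(z_n)$, where $z_n\in\operatorname{gph}G$ and $z_n\to(\bar x,\bar y)$.*

The condition $(0,0)\notin\operatorname{Cr}^\sharp G(\bar x,\bar y)$ holds if $G$ is metrically regular, because then $x^*$ stays away from zero. It also holds if $G$ is strongly metrically subregular around $(\bar x,\bar y)$ in the sense of [10], because then $v$ stays away from zero. Below, *definable* refers to an arbitrary o-minimal structure on the real field [5]. Semialgebraic sets are the basic example.

PROPOSITION 3.2. *Assumption 1 implies $(0,0)\notin\operatorname{Cr}^\sharp G(\bar x,\bar y)$. The converse holds if $G:\mathbb R^n\rightrightarrows\mathbb R^m$ has a closed definable graph.*

*Proof.* Let Assumption 1 hold. At a point of metric regularity with modulus $\kappa$, every $\epsilon$-normal $(-x^*,y^*)$ with $\|y^*\|=1$ satisfies $1\le\kappa\|x^*\|+\epsilon(1+\kappa)$. This is seen by testing with solutions for nearby right-hand sides.

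Consider $(v,x^*)\in\operatorname{Cr}G(z)$ with $\|z\|<\rho$ and $\|x^*\|<1/\kappa$. For large $n$ the points $z+t_n(u_n,v_n)$ must lie on branches. Infinitely many lie on the same branch, which then also contains $z$. Hence $\|v\|\ge1/\kappa$, and the first assertion follows.

For the converse, choose $\alpha>0$ and a closed ball $W$ around the origin such that

$$\max\{\|v\|,\|x^*\|\}>\alpha,\qquad\forall z\in W\cap\operatorname{gph}G,\ (v,x^*)\in\operatorname{Cr}G(z).$$

Let $\Sigma_0$ be the set of points of the graph admitting a $0$-normal $(-x^*,y^*)$ with $\|y^*\|=1$ and $\|x^*\|\le\alpha$. The set $\Sigma=W\cap\operatorname{cl}\Sigma_0$ is compact and definable. By the Mordukhovich criterion [20, Theorem 9.43], $G$ is metrically regular with modulus $2/\alpha$ near each point of its graph in $W\setminus\Sigma$.

Let $(u,v)$ be a contingent direction to $\Sigma$ at $z$ with $\|u\|=1$. It can be generated by points of $\Sigma_0$, so $(v,x^*)\in\operatorname{Cr}G(z)$ for some $\|x^*\|\le\alpha$. Therefore

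$$\|v\|>\alpha. \tag{3.1}$$

In particular, the compact sets $\{x\mid(x,y)\in\Sigma\}$ are discrete and hence finite. By cell decomposition, $\Sigma$ is a finite union of sets $\{(\ell(y),y)\mid y\in A\}$ with $\ell:A\to\mathbb R^n$ continuous and definable. By (3.1), the pointwise Lipschitz constant of $\ell$ is at most $1/\alpha$ everywhere on $A$.

Every definable set has a finite definable partition such that any two points $y,y'$ of one piece are joined within that piece by an arc of length at most $M\|y-y'\|$, for a constant $M$ [17]. On each such piece of $A$ the mapping $\ell$ is $M/\alpha$-Lipschitz. Extending it componentwise to a Lipschitz mapping on $\mathbb R^m$, we obtain finitely many branches covering $\Sigma$. □

COROLLARY 3.3. *Let $G:\mathbb R^n\rightrightarrows\mathbb R^m$ have a closed definable graph, and assume $(0,0)\notin\operatorname{Cr}^\sharp G(\bar x,\bar y)$. Then $G$ is stably semiregular at $(\bar x,\bar y)$ if and only if it is $k$-point semiregular there for every $k$. For semialgebraic $G$ satisfying these assumptions, with rational data and reference point, stable semiregularity is decidable.*

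*Proof.* The equivalence follows from Theorem 2.1 and Proposition 3.2. For the algorithm, search for rational $\alpha,\kappa$, a ball $W$ of rational radius, and a finite cover of the set $\Sigma$ above by semialgebraic sets on each of which $\|x-x'\|\le\kappa\|y-y'\|$. For a fixed number and description complexity of these sets, the existence of such a cover is decided by Tarski's algorithm. By the preceding proof the search terminates, and it yields a valid $N$. Finally, $N$-point semiregularity is again a sentence in the theory of real closed fields. □

If $G=f+P$ with $P$ definable and $f$ merely $C^1$, we may replace $f$ by its linearization at $\bar x$, since this does not affect stable semiregularity.

Now let $P$ be *polyhedral*, i.e. let its graph be a finite union of convex polyhedra. Such a graph coincides, near each of its points, with a translate of its contingent cone. Thus $G=f+P$ is stably semiregular at $(\bar x,\bar y)$ if and only if

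$$H:=CG(\bar x,\bar y)=Df(\bar x)+CP(\bar x,\bar y-f(\bar x))$$

is stably semiregular at $(0,0)$. The graph of $H$ is a finite union of polyhedral cones.

DEFINITION 3.4. *Every positively homogeneous polyhedral multifunction $H$ is called* $0$-surjective. *For $j\ge1$, it is* $j$-surjective *if for every $v$ there is some $u\in H^{-1}(v)$ such that $CH(u,v)$ is $(j-1)$-surjective.*

Only finitely many different derivatives occur in this recursion.

THEOREM 3.5. *Let $G=f+P:\mathbb R^n\rightrightarrows\mathbb R^m$ with $f$ of class $C^1$ and $P$ polyhedral, and let $H=CG(\bar x,\bar y)$.*

1. *If $H$ is $m$-surjective, then $G$ is stably semiregular at $(\bar x,\bar y)$.*
2. *If $(0,0)\notin\operatorname{Cr}^\sharp H(0,0)$, the converse holds.*
3. *For fixed $CP(\bar x,\bar y-f(\bar x))$, the hypothesis of part 2 holds for all Jacobians $Df(\bar x)$ outside a proper algebraic set.*

*Proof.* 1. We prove the following claim by induction on $j$. Let $H$ be $j$-surjective, and let $\operatorname{gph}H$ be invariant under translation by a subspace

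$$V=\{(\ell y,y)\mid y\in Y_0\},$$

where $\ell$ is linear and $\dim Y_0=m-j$. Then there are $\epsilon,c>0$ such that for every $\epsilon$-Lipschitz $\varphi$ the inclusion $\varphi(x)\in H(x)$ has a solution with $\|x\|\le c\|\varphi(0)\|$. The case $j=m$, $V=\{0\}$ gives part 1.

Let $\Pi$ be the orthogonal projection onto $Y_0$. For small $\epsilon$, the contraction $\Pi\circ\varphi\circ\ell$ has a fixed point $y_0$ with $\|y_0\|\le2\|\varphi(0)\|$. The mapping $\varphi(\ell y_0+\cdot)-y_0$ has at $0$ a value in $Y_0^\perp$ of norm at most $2\|\varphi(0)\|$. By invariance we may therefore assume $\varphi(0)\in Y_0^\perp$. If $\varphi(0)=0$, then $x=0$ is a solution, and this settles $j=0$. Otherwise we may assume $\|\varphi(0)\|=1$, by homogeneity.

For a unit vector $v\in Y_0^\perp$ choose $u$ such that $H'=CH(u,v)$ is $(j-1)$-surjective. The graph of $H'$ is invariant under $V+\mathbb R(u,v)$, so the induction hypothesis applies to it. Near $(u,v)$ the graph of $H$ coincides with $(u,v)+\operatorname{gph}H'$. The mapping $\varphi(u+\cdot)-v$ has at $0$ a value of norm at most $\|\varphi(0)-v\|+\epsilon\|u\|$. Hence, if $\epsilon$ and $\|\varphi(0)-v\|$ are below a threshold depending on $v$, there is a solution within distance $1$ of $u$. A finite cover of the unit sphere of $Y_0^\perp$ gives common constants $\epsilon$ and $c$.

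2\. By Corollary 3.3, $H$ belongs to the class $\mathcal H$ of positively homogeneous polyhedral multifunctions which satisfy Assumption 1 at the origin and are $k$-point semiregular there for every $k$. It suffices to show that for $H\in\mathcal H$ and each $v$ there is $u\in H^{-1}(v)$ with $CH(u,v)\in\mathcal H$.

Assumption 1 passes to every $CH(u,v)$, because its graph is locally a translate of the graph of $H$ near $t(u,v)$, for any $t>0$. By homogeneity, the neighborhood in Definition 1.3 can be taken to be the whole space.

Suppose that $H^{-1}(v)$ is infinite. Scaling $N+1$ of the corresponding points of the graph into the ball of radius $\rho$, we find one off the branches. So $H$ is metrically regular near some $(u,v)$. Then $CH(u,v)$ is metrically regular near the origin, and it belongs to $\mathcal H$ by Theorem 2.1 with $N=1$.

Otherwise let $H^{-1}(v)=\{u_1,\dots,u_r\}$, which is nonempty. Suppose that each $CH(u_i,v)$ fails to be $k_i$-point semiregular for some $k_i$. Let $L$ be a constant of $k$-point semiregularity of $H$ for $k=1+\sum_ik_i$. Choose sets $F_i\ni0$ with $|F_i|\le k_i+1$ on which $CH(u_i,v)$ has no $L$-selection vanishing at $0$.

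For small $t>0$, take an $L$-selection $\sigma$ for $H$ on $v+t\bigcup_iF_i$. Then $\sigma(v)=u_i$ for some $i$. The mapping $y\mapsto(\sigma(v+ty)-u_i)/t$ is an $L$-selection for $CH(u_i,v)$ on $F_i$ which vanishes at $0$, a contradiction.

3\. Write the graph of $CP(\bar x,\bar y-f(\bar x))$ as a union of relatively open cells of an arrangement of linear hyperplanes. Near a point of a cell with span $E$, this graph is invariant under small translations in $E$.

The subspaces $\{(u,-Au)\mid u\in\mathbb R^n\}$ form a dense open subset of the Grassmannian of $n$-planes. So for $A$ outside a proper algebraic set, each of the finitely many mappings $E\ni(u,w)\mapsto Au+w$ is injective or surjective. A cell of the first kind gives a part of $\operatorname{gph}H$ lying on a linear branch. Along a cell of the second kind, translation by a linear right inverse gives metric regularity, with a modulus depending only on the cell. Thus Assumption 1 holds, and Proposition 3.2 applies. □

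*Example* 3.6. Consider the complementarity problem

$$0\le x\perp f(x)+q\ge0$$

near $x=0$, $q=0$, where $f$ is $C^1$, $f(0)=0$, and all principal minors of $M=Df(0)$ are nonzero. The graph of $H=M+\mathcal N_{\mathbb R^n_+}$ lies on $2^n$ linear branches, so Theorem 3.5 gives an exact criterion.

For a solution $u$ of $0\le u\perp Mu+q\ge0$ put

$$I=\{i\mid u_i>0\},\qquad J=\{i\mid u_i=(Mu+q)_i=0\}.$$

Eliminating the variables outside $J$ from $CH(u,-q)$ leaves the complementarity problem with the Schur complement

$$M^u=M_{JJ}-M_{JI}M_{II}^{-1}M_{IJ}.$$

This linear elimination does not affect $j$-surjectivity. The matrix $M^u$ again has nonzero principal minors, and for $q\ne0$ it has smaller order than $M$.

Call $M$ *hereditarily Q* if for every $q\ne0$ there is a solution $u$ for which $M^u$ is empty or hereditarily Q. Induction on the order shows that this is equivalent to $n$-surjectivity of $H$. Hence the problem is solvable with $\|x\|=O(\|q\|)$ for all small $q$, for every such $f$ with Jacobian $M$, exactly when $M$ is hereditarily Q. Ordinary Q-matrices, for which mere solvability is required, are known not to form an open set [13].

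**4. Undecidability for piecewise linear equations.** Theorem 2.1 fails without Assumption 1. The mapping

$$(t,\xi)\mapsto\big(t,\ \operatorname{sign}(\xi)\max\{|\xi|-|t|,0\}\big)$$

of $\mathbb R^2$ is positively homogeneous and has an isolated zero of degree one, so it is stably semiregular. It is not $2$-point semiregular, as the right-hand sides $(t,\pm\delta t)$ show. One might hope for a criterion which combines Theorem 3.5 with degree theory. No such criterion can be both exact and algorithmically verifiable.

THEOREM 4.1. *No algorithm decides, for a continuous, positively homogeneous, piecewise linear mapping $\Psi:\mathbb R^7\to\mathbb R^7$ with rational data and $\Psi^{-1}(0)=\{0\}$, whether $\Psi$ is stably semiregular at $(0,0)$. This remains true if it is known in advance that one of the following alternatives holds:*

1. *$\Psi$ satisfies statement 2 of Theorem 2.1.*
2. *There are a homogeneous polynomial mapping $h$ of degree at least two and a neighborhood $U$ of $0$ such that $(\Psi+h)(U)$ is not a neighborhood of $0$.*

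These mappings satisfy $\|x\|\le C\|\Psi(x)\|$ for some $C$, and thus $(0,0)\notin\operatorname{Cr}\Psi(0,0)$. So $\operatorname{Cr}^\sharp$ cannot be replaced by $\operatorname{Cr}$ in Corollary 3.3.

The proof uses one fixed knot. The following lemma combines known results; compare [11].

LEMMA 4.2. *There is a continuous, positively homogeneous, piecewise linear mapping $\Theta:\mathbb R^4\to\mathbb R^6$ with rational data and a Lipschitz left inverse $\Lambda:\mathbb R^6\to\mathbb R^4$, such that the fundamental group of $\Omega=\mathbb R^6\setminus\Theta(\mathbb R^4)$ is finitely presented and has unsolvable word problem.*

*Proof.* By the Novikov–Boone theorem [21], some finitely presented group has unsolvable word problem. Every finitely presented group embeds in a finitely presented acyclic group [2]. Let $A$ be the acyclic group so obtained, and form the HNN extension

$$\Gamma=\langle A\times A,\ \tau\mid\tau(a,1)\tau^{-1}=(1,a),\ a\in A\rangle.$$

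It is finitely presented and contains $A$, so its word problem is unsolvable. The Mayer–Vietoris sequence gives $H_1(\Gamma)=\mathbb Z$ and $H_2(\Gamma)=0$. Setting $\tau=1$ identifies two commuting copies of the perfect group $A$ and so yields the trivial group. Hence $\Gamma$ is the normal closure of one element.

By Kervaire's theorem [14], a finitely presented group with these three properties is the fundamental group of the complement of a smooth embedding $S^3\to S^5$. Let $\Theta_0:\mathbb R^4\to\mathbb R^6$ be the positively homogeneous extension of this embedding. It is bi-Lipschitz onto its image, so it has a Lipschitz left inverse $\Lambda_0$ on $\mathbb R^6$.

Interpolate $\Theta_0$ linearly on the cones over a fine shape-regular rational triangulation of the boundary of $[-1,1]^4$, and round the values to nearby rationals. This gives $\Theta$ such that $\Theta-\Theta_0$ has an arbitrarily small Lipschitz constant. Then

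$$y\mapsto y+(\Theta-\Theta_0)(\Lambda_0(y))$$

is a bi-Lipschitz homeomorphism of $\mathbb R^6$ carrying $\Theta_0$ to $\Theta$. It follows that $\Theta$ has a Lipschitz left inverse and that $\pi_1(\Omega)\cong\Gamma$. □

*Proof of Theorem* 4.1. Put $Z=\Theta(\mathbb R^4)$, a closed cone. Fix closed rational polygons in $\Omega$, with a common base point, which represent generators of $\pi_1(\Omega)$. Given a word, we concatenate them to a closed polygon in $\Omega$ with vertices $\gamma_1,\dots,\gamma_p$, $p\ge3$. The word is trivial if and only if this polygon is null-homotopic in $\Omega$.

Divide $\mathbb R^2$ into pointed sectors by rational vectors $a_1,\dots,a_p$ in cyclic order. Let $\lambda_j$ be the function which is linear on each sector and has $\lambda_j(a_i)=\delta_{ij}$. Put $\lambda=\max_j\lambda_j$. For $t\in\mathbb R$, $\xi\in\mathbb R^2$ and $w\in\mathbb R^4$ define

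$$\gamma(\xi)=\sum_j\lambda_j(\xi)\gamma_j,\qquad\Phi(t,\xi)=\sum_j\max\{\lambda_j(\xi)-|t|,0\}\,\gamma_j,$$

$$\Psi(t,\xi,w)=\big(t,\ \Theta(w)-\Phi(t,\xi)\big).$$

The mapping $\Psi$ is computable from the word. We have $\gamma(\xi)\in\Omega$ for $\xi\ne0$, and the restriction of $\gamma$ to any circle around $0$ is freely homotopic in $\Omega$ to the polygon. By homogeneity there is $c_0>0$ with

$$\mathrm d(\gamma(\xi),Z)\ge c_0\|\xi\|. \tag{4.1}$$

If $\Psi(t,\xi,w)=0$, then $t=0$ and $\Theta(w)=\gamma(\xi)$, so $\xi=0$ and $w=0$. Hence

$$\|x\|\le C_0\|\Psi(x)\|,\qquad\forall x\in\mathbb R^7, \tag{4.2}$$

for some $C_0$. We show that alternative 1 holds if the word is nontrivial and that alternative 2 holds if it is trivial. This proves the theorem.

*The word is nontrivial.* Let $\varphi=(\varphi_0,\varphi_1):\mathbb R^7\to\mathbb R\times\mathbb R^6$ be $\epsilon$-Lipschitz with $\epsilon$ small, and put $a=\|\varphi(0)\|$. Below, $C$ denotes constants depending only on $\Psi$ and $\Lambda$.

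The equation $t=\varphi_0(t,\xi,w)$ has a unique solution $t(\xi,w)$. This function is $2\epsilon$-Lipschitz and satisfies $|t(0,0)|\le2a$. Set

$$\psi(\xi,w)=\Phi(t(\xi,w),\xi)+\varphi_1(t(\xi,w),\xi,w).$$

Then $\psi$ is continuous and $C\epsilon$-Lipschitz in $w$. Since $\|\Phi(t,\xi)-\gamma(\xi)\|\le C|t|$, we also have

$$\|\psi(\xi,w)-\gamma(\xi)\|\le C(a+\epsilon\|\xi\|+\epsilon\|w\|).$$

For small $\epsilon$ the mappings $y\mapsto\psi(\xi,\Lambda(y))$ are uniform contractions of $\mathbb R^6$. Their fixed points $y(\xi)$ depend continuously on $\xi$. Using $\Lambda(0)=0$ and $\|\gamma(\xi)\|\le C\|\xi\|$, we obtain

$$\|y(\xi)-\gamma(\xi)\|\le C(a+\epsilon\|\xi\|).$$

Take $\epsilon$ with $C\epsilon<c_0$. By (4.1), on a sufficiently large circle the segments joining $y(\xi)$ to $\gamma(\xi)$ lie in $\Omega$. On this circle $y$ is therefore not null-homotopic in $\Omega$, so $y$ cannot map the enclosed disc into $\Omega$.

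Thus $y(\xi)=\Theta(w)$ for some $\xi$ and $w$. Then $w=\Lambda(y(\xi))$ and $\Theta(w)=\psi(\xi,w)$. This means that $x=(t(\xi,w),\xi,w)$ solves $\Psi(x)=\varphi(x)$. If $C_0\epsilon\le\frac12$, then (4.2) gives $\|x\|\le2C_0a$.

*The word is trivial.* The set $\{\lambda\le1\}$ is a star-shaped disc. So there is a continuous mapping $g:\mathbb R^2\to\Omega$ with $g=\gamma$ on $\{\lambda\ge1\}$. We claim that for some $c_1>0$

$$\mathrm d\big(\Phi(1,\xi)+\delta g(\xi),Z\big)\ge c_1\delta,\qquad\forall\xi\in\mathbb R^2,\ \delta>0. \tag{4.3}$$

On the disc we have $\Phi(1,\xi)=0$, and (4.3) follows by compactness because $Z$ is a cone. If $\lambda(\xi)\ge1$, the point in (4.3) equals $\gamma(\xi')$, where $\xi'$ lies in the same sector as $\xi$ and

$$\lambda_j(\xi')=\max\{\lambda_j(\xi)-1,0\}+\delta\lambda_j(\xi).$$

Then $\lambda(\xi')\ge\delta$, and (4.3) follows from (4.1).

Choose a polynomial mapping $Q$ with $\|Q(\xi)-g(\xi)\|<c_1$ for $\|\xi\|\le2C_0$. For an integer $d\ge\max\{2,\deg Q\}$,

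$$h(t,\xi,w)=\big(0,\ -t^dQ(\xi/t)\big)$$

is a homogeneous polynomial mapping of degree $d$. Let $U$ be a neighborhood of $0$ on which $\|h(x)\|\le\|x\|/(2C_0)$.

Suppose that $x\in U$ solves $(\Psi+h)(x)=(t,0)$ with $t>0$. Then $x=(t,\xi,w)$, and (4.2) gives $\|\xi/t\|\le2C_0$. Dividing the second component of the equation by $t$ yields

$$\Theta(w/t)=\Phi(1,\xi/t)+t^{d-1}Q(\xi/t).$$

This contradicts (4.3) with $\delta=t^{d-1}$. Hence $(\Psi+h)(U)$ contains no point $(t,0)$ with $t>0$. □

We do not know whether Theorem 4.1 extends to the complementarity problems of Example 3.6 when vanishing principal minors are allowed.

## REFERENCES

[1] F. J. Aragón Artacho, B. S. Mordukhovich, *Enhanced metric regularity and Lipschitzian properties of variational systems*, J. Global Optim., 50 (2011), pp. 145–167.

[2] G. Baumslag, E. Dyer, C. F. Miller III, *On the integral homology of finitely presented groups*, Topology, 22 (1983), pp. 27–46.

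[3] R. Cibulka, M. Fabian, A. Y. Kruger, *On semiregularity of mappings*, J. Math. Anal. Appl., 473 (2019), pp. 811–836.

[4] A. L. Dontchev, R. T. Rockafellar, *Implicit functions and solution mappings*, 2nd ed., Springer, New York, 2014.

[5] L. van den Dries, *Tame topology and o-minimal structures*, Cambridge University Press, Cambridge, 1998.

[6] C. Fefferman, P. Shvartsman, *Sharp finiteness principles for Lipschitz selections*, Geom. Funct. Anal., 28 (2018), pp. 1641–1705.

[7] P. Franek, M. Krčál, *Robust satisfiability of systems of equations*, J. ACM, 62 (2015), Article 26.

[8] H. Gfrerer, *First-order characterizations of metric subregularity and calmness of constraint set mappings*, NuMa-Report 2010-05, Johannes Kepler University Linz, 2010. Extended version in SIAM J. Optim., 21 (2011), pp. 1439–1474.

[9] H. Gfrerer, *Linearized M-stationarity conditions for general optimization problems*, Set-Valued Var. Anal., 27 (2019), pp. 819–840.

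[10] H. Gfrerer, J. V. Outrata, *On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives*, J. Math. Anal. Appl., 508 (2022), 125895.

[11] F. González-Acuña, C. McA. Gordon, J. Simon, *Unsolvable problems about higher-dimensional knots and related groups*, Enseign. Math., 56 (2010), pp. 143–171.

[12] M. S. Gowda, J.-S. Pang, *Stability analysis of variational inequalities and nonlinear complementarity problems, via the mixed linear complementarity problem and degree theory*, Math. Oper. Res., 19 (1994), pp. 831–879.

[13] L. M. Kelly, L. T. Watson, *Q-matrices and spherical geometry*, Linear Algebra Appl., 25 (1979), pp. 175–189.

[14] M. A. Kervaire, *On higher dimensional knots*, in Differential and Combinatorial Topology, Princeton University Press, Princeton, 1965, pp. 105–119.

[15] D. Klatte, B. Kummer, *Nonsmooth equations in optimization*, Kluwer, Dordrecht, 2002.

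[16] A. Y. Kruger, *About stationarity and regularity in variational analysis*, Taiwanese J. Math., 13 (2009), pp. 1737–1785.

[17] K. Kurdyka, A. Parusiński, *Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture*, Adv. Stud. Pure Math., 43 (2006), pp. 137–177.

[18] A. Nabutovsky, S. Weinberger, *Algorithmic unsolvability of the triviality problem for multidimensional knots*, Comment. Math. Helv., 71 (1996), pp. 426–434.

[19] S. M. Robinson, *Strongly regular generalized equations*, Math. Oper. Res., 5 (1980), pp. 43–62.

[20] R. T. Rockafellar, R. J-B. Wets, *Variational analysis*, Springer, Berlin, 1998.

[21] J. J. Rotman, *An introduction to the theory of groups*, 4th ed., Springer, New York, 1995.

[22] T. Roubal, *Anisotropic higher-order semiregularity of degenerate generalized equations*, arXiv:2607.29114, 2026.

[23] A. Uderzo, *An implicit multifunction theorem for the hemiregularity of mappings with application to constrained optimization*, Pure Appl. Funct. Anal., 3 (2018), pp. 371–391.
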